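\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\scr}{\mathcal}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{Resilient Constrained Consensus without Exact Redundancy:\\ A Sharp Volume Threshold at Redundancy Level $4f$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feasibility redundancy requires that deleting some constraints leave the feasible set unchanged. This paper asks how much the set may grow if the normal agents are still to agree on an exactly feasible point. Consider $n$ agents on a synchronous complete graph, at most $f$ of them Byzantine. Suppose that the feasible set is a convex body in $\R^m$, and that any $n-k$ normal constraints define a set of at most $\lambda$ times its volume. For $4f\le k<n$, a deterministic algorithm with unrestricted messages and computation exists if and only if $\lambda\le (1-(d/(d+1))^d)^{-1}$, where $d=\min\{m,f\}$. The best constant valid for all $m$ and $f$ in this range is therefore $e/(e-1)$. For $2f\le k<n$, the condition $\lambda\le 1+1/e$ is sufficient if $n>3f$, while no $\lambda>1$ is tolerable if $n\le 3f$.
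\end{abstract}

\section{Introduction}

In constrained consensus \cite{nop}, each agent holds a private convex set, and the group must agree on a point common to all the sets. If up to $f$ agents are Byzantine, any constraint reported by only a few agents may be fabricated. Zhu, Lin, Velasquez and Liu \cite{source} addressed this difficulty through \emph{feasibility redundancy}. They call the normal agents $k$-redundant if any $n-k$ of their sets already have the same intersection as all of them. They showed that a filtered projected consensus algorithm needs $2f$-redundancy, and that it converges when the intersection is a singleton and $k$ is large enough in terms of a regularity constant. Wang, Mou and Sundaram \cite{wms} treated general graphs under network and constraint redundancy, with neighborhoods whose size grows linearly in the dimension.

Redundancy of this kind comes from fault-tolerant optimization \cite{gv}, and Liu and Vaidya \cite{lv} showed that $2f$-redundancy lets agents who exchange their sets recover the entire intersection. The condition is fragile, however. If the sets are half-spaces bounding a full-dimensional polytope and $f$ agents are Byzantine, it says that each facet inequality is held, identically, by $f+1$ normal agents. An arbitrarily small perturbation destroys this property. Liu, Gupta and Vaidya \cite{lgv} therefore allowed the solution set to move by a Hausdorff distance $\epsilon$, and obtained an output within distance $2\epsilon$ of that set. Such an output may violate the constraints, which is unacceptable when they encode safety.

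Constrained consensus asks for only \emph{one} feasible point, so it may tolerate inexact redundancy with no error in the output. We show that it does, and we determine how much inexactness is tolerable when it is measured by volume. For bounded feasible sets with nonempty interior and $k\ge 4f$, the threshold is an explicit number between $e/(e-1)$ and $2$. It involves no regularity constant and is invariant under affine changes of coordinates. For $2f\le k<4f$ we give bounds, which coincide in several cases. We are not aware of an earlier study of this question. The results concern solvability: as in \cite{lv,lgv}, agents may transmit their local data, and computation is not restricted.

The algorithm follows the broadcast-and-intersect pattern of \cite{vg}, with a consistency test like those in \cite{lv,lgv}. The work lies in proving that all feasible sets consistent with the broadcast data share a point. A common-point problem of a similar type, for inflated balls, arises in \cite{ms}. Our geometric tools are Gr\"unbaum's inequality \cite{grunbaum} and Ball's convexity theorem \cite{ball}. Together with Helly's theorem, they yield the sharp threshold when $k\ge(m+1)f$. The main step is to remove the dimension from this requirement, which we do by a fixed-point argument and stratified sampling. The impossibility for $n\le3f$ adapts the covering argument of Fischer, Lynch and Merritt \cite{flm}.

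\section{Problem and Results}

Let $\scr N=\{1,\dots,n\}$ be a set of agents communicating in synchronous rounds over a complete graph. An unknown subset $\scr F$ with $|\scr F|\le f$ is Byzantine, and its members may send arbitrary and conflicting messages. Each normal agent $i\in\scr H=\scr N\setminus\scr F$ holds a closed convex set $\scr X_i\subseteq\R^m$ and a state $x_i(t)\in\scr X_i$. Write $\scr X=\bigcap_{i\in\scr H}\scr X_i$. Throughout the paper,
\[
m\ge1,\qquad f\ge 1,\qquad 2f\le k<n .
\]
A \emph{convex body} is a compact convex set with nonempty interior. Equivalently, it is a closed convex set whose volume, denoted by $\vol$, is positive and finite.

\begin{definition}\label{def:red}
Let $\lambda\ge1$. The normal agents are \emph{$(k,\lambda)$-redundant} if $\scr X$ is a convex body and
\[
\vol\Big(\bigcap_{i\in\scr S}\scr X_i\Big)\le\lambda\vol(\scr X)
\qquad\text{for all }\scr S\subseteq\scr H\text{ with }|\scr S|\ge n-k .
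\]
\end{definition}

A closed convex set that properly contains a convex body has larger volume. Hence, when $\scr X$ is a convex body, $(k,1)$-redundancy is exactly the $k$-redundancy of \cite{source}.

We allow all deterministic algorithms. An agent knows $n,f,m,k,\lambda$, its own index and its own set. It may keep memory and send arbitrary messages. An algorithm \emph{solves the $(k,\lambda)$ problem} if, whenever the normal agents are $(k,\lambda)$-redundant, their states converge to a common point of $\scr X$, for all initial states and all Byzantine behavior.

Our positive results use the following algorithm. First, the agents broadcast their sets with the interactive consistency protocol of \cite{psl}, keeping their states fixed. When $n>3f$, this protocol takes $f+1$ rounds and gives all normal agents the same list $\scr Y_1,\dots,\scr Y_n$, with $\scr Y_i=\scr X_i$ for $i\in\scr H$. An entry that is not a nonempty closed convex set is replaced by $\R^m$. For $\scr A\subseteq\scr N$, let
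\[
Z(\scr A)=\bigcap_{c\in\scr N\setminus\scr A}\scr Y_c
\]
be the set obtained by ignoring the agents in $\scr A$. Call $\scr C\subseteq\scr N$ a \emph{candidate} if $|\scr C|\le f$, the set $Z(\scr C)$ is a convex body, and
\begin{equation}\label{eq:cand}
\vol Z(\scr D)\le\lambda\vol Z(\scr C)\qquad\text{for all }\scr D\supseteq\scr C\text{ with }|\scr D|\le k .
\end{equation}
Each normal agent then moves to, and stays at, the point of least Euclidean norm in
\begin{equation}\label{eq:alg}
\Gamma=\bigcap_{\scr C\text{ a candidate}}Z(\scr C).
\end{equation}
By Definition~\ref{def:red}, $\scr F$ is a candidate, so $\Gamma\subseteq Z(\scr F)=\scr X$. Thus algorithm \eqref{eq:alg} succeeds provided that $\Gamma$ is nonempty.

To state the results, put
\[
d=\min\{m,f\},\qquad \gamma_r=\Big(\frac r{r+1}\Big)^r,\qquad \lambda_r=\frac1{1-\gamma_r}\qquad(r\ge1).
\]
The sequence $\gamma_r$ decreases to $1/e$, and the sequence $\lambda_r=2,\frac95,\frac{64}{37},\dots$ decreases to $e/(e-1)\approx1.582$. We begin with the necessary conditions.

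\begin{theorem}\label{thm:nec}
If $\lambda>\lambda_d$, no algorithm solves the $(k,\lambda)$ problem. If $n\le3f$, the problem is solvable if and only if $\lambda=1$.
\end{theorem}

Thus exact redundancy cannot be relaxed in this way when $n\le 3f$. Our main result is that the bound $\lambda_d$ is attained as soon as $k\ge4f$, whatever the dimension.

\begin{theorem}\label{thm:main}
Suppose that $4f\le k<n$. Then the $(k,\lambda)$ problem is solvable if and only if $\lambda\le\lambda_d$. In that case, algorithm \eqref{eq:alg} brings all normal agents to the same point of $\scr X$ after $f+1$ rounds.
\end{theorem}

\begin{corollary}
The largest $\lambda$ for which the $(k,\lambda)$ problem is solvable for all $m$, all $f$ and all $4f\le k<n$ is $e/(e-1)$.
\end{corollary}

A constant amount of growth remains tolerable down to $k=2f$.

\begin{theorem}\label{thm:low}
Suppose that $n>3f$ and $2f\le k<n$. Algorithm \eqref{eq:alg} solves the $(k,\lambda)$ problem in each of the following cases:
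\begin{enumerate}
\item[(a)] $\lambda\le1+\gamma_d+\dots+\gamma_d^{\,j-1}$, where $j=\lfloor k/f\rfloor$;
\item[(b)] $\lambda\le\lambda_d$, and either $m=1$ or $f\le3$.
\end{enumerate}
\end{theorem}

In particular, for $n>3f$ the factor $1+1/e\approx1.368$ is tolerable at $k=2f$, and $1+1/e+1/e^2\approx1.503$ is tolerable at $k=3f$. Part (b) is sharp by Theorem~\ref{thm:nec}.

These conditions can hold when no constraint at all is redundant. Let $h=n-f\ge3(f+1)$ normal agents each hold one of the half-planes defining a regular $h$-gon circumscribed about the unit circle. Deleting any one of them enlarges $\scr X$. Deleting $\ell\le f$ consecutive ones adds the area
\[
G(\ell)=\tan\frac{(\ell+1)\pi}h-(\ell+1)\tan\frac\pi h .
\]
On $[0,f]$ the function $G$ is convex and increasing, and $G(0)=0$. Hence any $f$ deletions add at most $G(f)\le\tan\frac\pi3-\frac\pi3<0.22\pi$. The agents are therefore $(2f,1.22)$-redundant, and Theorem~\ref{thm:low} applies.

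\begin{remark}\rm
There is no conflict with earlier necessity results. Theorem~1 of \cite{source} concerns one particular iteration. The arguments of \cite{gv,lgv} compare an instance with an indistinguishable one on which the algorithm must also be correct. Here both instances would have to satisfy Definition~\ref{def:red}. \hfill$\Box$
\end{remark}

\begin{remark}\rm
Finitely many bits suffice in Theorem~\ref{thm:main} if $\lambda<\lambda_d$ and the agents know $\delta,R>0$ such that $\scr X\subseteq[-R,R]^m$ and $\scr X$ contains some ball of radius $\delta$. Let agent $i$ report the convex hull $\scr X_i'$ of $\scr X_i\cap[-R,R]^m\cap\eta\mathbb Z^m$, where $0<\eta\sqrt m<\delta$. Only finitely many reports are possible. Shrink $\scr X$ by the factor $1-\eta\sqrt m/\delta$ about the center of the ball. Every point of the shrunken body lies in a grid cell contained in $\scr X$, and hence in every $\scr X_i'$. Since $\scr X'_i\subseteq\scr X_i$, the reports are $(k,\lambda')$-redundant with $\lambda'=\lambda(1-\eta\sqrt m/\delta)^{-m}$. For small $\eta$ we have $\lambda'\le\lambda_d$, and the algorithm can be run with $\lambda'$. \hfill$\Box$
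\end{remark}

\section{Analysis}

We prove the three theorems in order. Below, $\mathrm P_K$ denotes Euclidean projection onto a closed convex set $K$, and $\dist(x,K)=\|x-\mathrm P_K[x]\|$.

\subsection{Proof of Theorem~\ref{thm:nec}}

Let $\lambda>\lambda_d$. Take a simplex $T\subset\R^d$ with barycentric coordinates $\beta_1,\dots,\beta_{d+1}$, and regard these as functions on $W=T\times[0,1]^{m-d}$. For $0<b<1/(d+1)$, define
\[
K_i=\{x\in W:\beta_i(x)\le b\},\qquad i=1,\dots,d+1 .
\]
These sets have no common point, because $\sum_i\beta_i=1$. Also $\vol K_i=(1-(1-b)^d)\vol W$. Choose $b$ so close to $1/(d+1)$ that $\vol W\le\lambda\vol K_i$.

Suppose that some algorithm solves the problem. Give the set $K_i$ to agent $i$ for $i\le d+1$, and give $W$ to all other agents. Since $n\ge2f+1\ge d+2$, agent $n$ holds $W$. Fix initial states and let all agents follow the algorithm. For each $i\le d+1$, this same execution is a legal one in which the $d\le f$ agents of $\{1,\dots,d+1\}\setminus\{i\}$ are Byzantine. The feasible set is then $K_i$, and the normal agents are $(k,\lambda)$-redundant because all their sets lie in $W$. So the limit of $x_n(t)$ belongs to every $K_i$, a contradiction.

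Next let $n\le3f$ and $\lambda>1$, and again suppose that some algorithm solves the problem. As $n\ge3$, we can partition $\scr N$ into nonempty groups $\scr G_0,\scr G_1,\scr G_2$ of size at most $f$. Read their indices modulo $3$. Put $\varepsilon=1-1/\lambda$ and
\[
C_\ell=[\ell\varepsilon,\ell\varepsilon+1]\times[0,1]^{m-1},\qquad\ell\in\mathbb Z .
\]
Build an infinite network whose layer $\ell$ consists of a copy of each agent in $\scr G_\ell$, holding $C_\ell$ and starting at its center. Every copy runs the algorithm. A copy in layer $\ell$ treats the unique copy of agent $c$ in layers $\ell-1,\ell,\ell+1$ as agent $c$.

Layers $\ell$ and $\ell+1$ then behave exactly as in an execution of the original network in which $\scr G_{\ell+2}$ is Byzantine. Indeed, that group can imitate layer $\ell-1$ toward $\scr G_\ell$ and layer $\ell+2$ toward $\scr G_{\ell+1}$. In this execution the feasible set $C_\ell\cap C_{\ell+1}$ has volume $1/\lambda$, and each normal set has volume $1$, so $(k,\lambda)$-redundancy holds. Hence the two layers converge to a common point of $C_\ell\cap C_{\ell+1}$. It follows that all layers have the same limit, which lies in $\bigcap_\ell C_\ell=\emptyset$. This is a contradiction.

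Finally, let $\lambda=1$. This case needs no broadcast protocol (compare \cite{lv}). Each agent sends its set directly to all others, so each normal agent has $n$ sets, including its own. Every point of $\scr X$ lies in at least $n-f$ of them. Conversely, a point in at least $n-f$ of them lies in at least $n-2f\ge n-k$ normal sets, and hence in $\scr X$. Every normal agent thus recovers $\scr X$ and moves to its point of least norm. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use two classical results.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} \cite{grunbaum}. A closed half-space containing the centroid of a convex body in $\R^s$ contains at least the fraction $\gamma_s$ of its volume.
\item \emph{Ball's theorem} \cite{ball}; see \cite[Section~2.5]{bgvv} for functions that need not be even. Let $\varphi:\R^s\to[0,\infty)$ be log-concave, integrable and positive near the origin. Then
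\begin{equation}\label{eq:ball}
\rho(u)=\Big(s\int_0^\infty t^{s-1}\varphi(tu)\,dt\Big)^{1/s}
\end{equation}
is the radial function of a convex body. That is, $L=\{tu:\|u\|=1,\ 0\le t\le\rho(u)\}$ is a convex body.
\end{itemize}
The first lemma combines them. Ball's theorem serves to make the constant depend on the number of sets instead of the ambient dimension.

\begin{lemma}\label{lem:miss}
Let $r\ge1$, and let $K_0,\dots,K_r\subset\R^m$ be compact convex sets with no common point. For every convex body $B\subset\R^m$, there is an index $i$ such that
\[
\vol(B\cap K_i)<(1-\gamma_r)\vol B .
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:miss}:}
Replacing $K_i$ by $K_i\cap B$, we may assume that $K_i\subseteq B$. We may also assume that each $K_i$ is nonempty. Let $z_0$ minimize the coercive differentiable function $\sum_i\dist^2(\cdot,K_i)$, and put $a_i=z_0-\mathrm P_{K_i}[z_0]$. The gradient vanishes at $z_0$, so $\sum_ia_i=0$. Thus $z_0$ is the average of its projections, and $z_0\in B$. Since the sets have no common point, $I=\{i:a_i\ne0\}$ is nonempty.

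The projection inequality gives $\langle a_i,x-z_0\rangle\le-\|a_i\|^2$ for $x\in K_i$. Choose an interior point $z$ of $B$ with $\|z-z_0\|\le\frac12\min_{i\in I}\|a_i\|$, and translate so that $z=0$. Then
\begin{equation}\label{eq:sep}
\langle a_i,x\rangle\le-\tfrac12\|a_i\|^2\qquad\text{for }i\in I,\ x\in K_i .
\end{equation}

Let $E$ be the span of the $a_i$. As they sum to zero, its dimension $s$ satisfies $1\le s\le r$. For $y\in E$, let $\varphi(y)$ be the $(m-s)$-dimensional volume of $B\cap(y+E^\perp)$; if $s=m$, let $\varphi$ be the indicator of $B$. This function is log-concave by the Brunn--Minkowski inequality, and it is integrable and positive near the origin. Let $L\subset E$ be the convex body defined by \eqref{eq:ball}. Polar coordinates and Fubini's theorem give, for each closed cone $C\subseteq E$ with apex $0$,
\begin{equation}\label{eq:cone}
\vol_s(L\cap C)=\int_C\varphi(y)\,dy=\vol\big(B\cap(C+E^\perp)\big).
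\end{equation}
In particular, $\vol_sL=\vol B$.

Let $g$ be the centroid of $L$. Since $\sum_{i\in I}\langle a_i,g\rangle=0$, some $i\in I$ has $\langle a_i,g\rangle\ge0$. Gr\"unbaum's inequality and \eqref{eq:cone} yield
\[
\vol\{x\in B:\langle a_i,x\rangle\ge0\}\ge\gamma_s\vol B\ge\gamma_r\vol B .
\]
By \eqref{eq:sep}, $K_i$ is disjoint from this set and also from $\{x\in B:-\frac12\|a_i\|^2<\langle a_i,x\rangle<0\}$. The latter set has positive volume because $0$ is interior to $B$. This gives the strict inequality. \qed

\begin{lemma}\label{lem:helly}
If $\Gamma=\emptyset$, there are candidates $\scr C_0,\dots,\scr C_r$ with $1\le r\le d$ such that the bodies $K_i=Z(\scr C_i)$ have no common point and
\begin{equation}\label{eq:union}
|\scr C_0\cup\dots\cup\scr C_r|\le(r+1)(f-r+1).
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem:helly}:}
Take a minimal family of candidates whose bodies have no common point. Each body is nonempty, so $r\ge1$, and Helly's theorem gives $r\le m$. Note that $Z(\scr A)\cap Z(\scr A')=Z(\scr A\cap\scr A')$. By minimality, $Z(\bigcap_{j\ne i}\scr C_j)$ is nonempty for each $i$, whereas $Z(\bigcap_j\scr C_j)$ is empty. So there is an agent $c_i\notin\scr C_i$ that belongs to every $\scr C_j$ with $j\ne i$. The agents $c_0,\dots,c_r$ are distinct, and each $\scr C_j$ contains exactly $r$ of them. Hence $r\le f$, and the union has at most $(r+1)+(r+1)(f-r)$ elements. \qed

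\medskip

Fix such a family for the next two lemmas. If its union had at most $k$ elements, we could apply Lemma~\ref{lem:miss} to $B=Z(\bigcup_i\scr C_i)$ and contradict \eqref{eq:cand} for $\lambda\le\lambda_d$. However, the bound \eqref{eq:union} can be of order $df$. We will instead weight the candidates, ignore the agents that occur in them frequently, and in addition ignore three random candidates.

For a probability vector $\pi=(\pi_0,\dots,\pi_r)$, an agent $c$ and a point $x$, define
\[
q_\pi(c)=\sum_{i:\,c\in\scr C_i}\pi_i,\qquad
p_\pi(x)=\sum_{i:\,x\in K_i}\pi_i,\qquad
\scr A_\pi=\{c\in\scr N:q_\pi(c)>\tfrac13\}.
\]

\begin{lemma}\label{lem:fixed}
There are a probability vector $\pi$ and a compact convex set $B$, possibly empty, such that
\begin{enumerate}
\item[(i)] $B\subseteq Z(\scr A_\pi)$;
\item[(ii)] $p_\pi(x)<3/8$ for every $x\notin B$;
\item[(iii)] either $\vol B=0$, or $\vol B>\lambda_d\int_Bp_\pi(x)\,dx$.
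\end{enumerate}
\end{lemma}

\emph{Proof of Lemma~\ref{lem:fixed}:}
Let $Q$ be the convex hull of $K_0\cup\dots\cup K_r$, which is compact. Put
\[
\Delta=\max_{c\in\scr N,\ x\in Q}\dist(x,\scr Y_c),\qquad\psi(q)=24\Delta\max\{q-\tfrac13,0\}.
\]
Thus $\psi(q)=0$ for $q\le\frac13$, and $\psi(q)\ge\Delta$ for $q\ge\frac38$. For each $\pi$, define the compact convex set
\[
B(\pi)=\{x\in Q:\dist(x,\scr Y_c)\le\psi(q_\pi(c))\text{ for all }c\in\scr N\}.
\]

Every pair $(\pi,B(\pi))$ satisfies (i), because $\psi(q_\pi(c))=0$ for $c\notin\scr A_\pi$. Every such pair also satisfies (ii). Indeed, $p_\pi$ vanishes outside $Q$. If $x\in Q\setminus B(\pi)$, some $c$ has $\psi(q_\pi(c))<\dist(x,\scr Y_c)\le\Delta$. Then $q_\pi(c)<\frac38$ and $x\notin\scr Y_c$. The latter forces $c\in\scr C_i$ whenever $x\in K_i$, so $p_\pi(x)\le q_\pi(c)<\frac38$.

It remains to choose $\pi$ so that (iii) holds. We first show that $v_i(\pi)=\vol(B(\pi)\cap K_i)$ is continuous. Let $\pi^t\to\pi$. For each $c$ with $\psi(q_\pi(c))>0$, the set $\{x:\dist(x,\scr Y_c)=\psi(q_\pi(c))\}$ lies in the boundary of a convex set, so it has volume zero. Fix $x\in Q$ outside these sets. For each $c$, either $\dist(x,\scr Y_c)=0$ or $\dist(x,\scr Y_c)\ne\psi(q_\pi(c))$. In both cases, for large $t$, the inequality indexed by $c$ holds for $\pi^t$ if and only if it holds for $\pi$. So the indicator of $B(\pi^t)$ converges almost everywhere to that of $B(\pi)$. Dominated convergence on $Q$ gives $v_i(\pi^t)\to v_i(\pi)$.

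Assign to each $\pi$ the set of probability vectors supported on the indices $i$ that minimize $v_i(\pi)$. This correspondence on the simplex has nonempty convex values, and its graph is closed by continuity. By Kakutani's theorem it has a fixed point $\pi$. With $B=B(\pi)$,
\[
\int_Bp_\pi(x)\,dx=\sum_i\pi_iv_i(\pi)=\min_i\vol(B\cap K_i).
\]
If $\vol B>0$, Lemma~\ref{lem:miss} shows that this is less than $(1-\gamma_r)\vol B$. Since $r\le d$, we have $1-\gamma_r\le1/\lambda_d$, and (iii) follows. \qed

\begin{lemma}\label{lem:sample}
For every probability vector $\pi$, there are independent random indices $i_1,i_2,i_3\in\{0,\dots,r\}$ such that the average of their three distributions is $\pi$ and, in every outcome,
\[
|\scr A_\pi\cup\scr C_{i_1}\cup\scr C_{i_2}\cup\scr C_{i_3}|\le4f .
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:sample}:}
Let $w_i=|\scr C_i\setminus\scr A_\pi|\le f$. Since $\sum_cq_\pi(c)=\sum_i\pi_i|\scr C_i|\le f$,
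\begin{equation}\label{eq:mean}
\sum_i\pi_iw_i=\sum_{c\notin\scr A_\pi}q_\pi(c)\le f-\tfrac13|\scr A_\pi| .
\end{equation}
Partition $[0,1)$ into consecutive half-open intervals of lengths $\pi_i$, arranged in nondecreasing order of $w_i$. Let $\iota(u)$ be the index of the interval containing $u$. The function $w(u)=w_{\iota(u)}$ is nonnegative and nondecreasing, and its integral is $\sum_i\pi_iw_i$.

Let $U_1,U_2,U_3$ be independent and uniform on $[0,\frac13)$, $[\frac13,\frac23)$ and $[\frac23,1)$, respectively, and put $i_\nu=\iota(U_\nu)$. The three distributions average to $\pi$. By monotonicity,
\[
w(U_1)\le3\int_{1/3}^{2/3}w(u)\,du,\qquad w(U_2)\le3\int_{2/3}^1w(u)\,du,\qquad w(U_3)\le f .
\]
Adding these and using \eqref{eq:mean} gives $w_{i_1}+w_{i_2}+w_{i_3}\le4f-|\scr A_\pi|$, which proves the lemma. \qed

\medskip

The theorem now follows by estimating one expected volume in two ways.

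\medskip

\emph{Proof of Theorem~\ref{thm:main}:}
Necessity is contained in Theorem~\ref{thm:nec}. Let $\lambda\le\lambda_d$. Since $n>k\ge4f$, the broadcast step works, and it suffices to show that $\Gamma\ne\emptyset$. Suppose otherwise. Take the candidates of Lemma~\ref{lem:helly}, the pair $(\pi,B)$ of Lemma~\ref{lem:fixed}, and the random indices of Lemma~\ref{lem:sample}. Write $p=p_\pi$ and
\[
\scr D=\scr A_\pi\cup\scr C_{i_1}\cup\scr C_{i_2}\cup\scr C_{i_3}.
\]
As $|\scr D|\le4f\le k$, condition \eqref{eq:cand} gives $\vol Z(\scr D)\le\lambda\vol K_{i_\nu}$ for $\nu=1,2,3$. Averaging over $\nu$ and taking expectations,
\begin{equation}\label{eq:upper}
\mathbb E\vol Z(\scr D)\le\lambda\sum_i\pi_i\vol K_i=\lambda\int_{\R^m}p(x)\,dx .
\end{equation}

On the other hand, Lemma~\ref{lem:fixed}(i) gives $Z(\scr D)\supseteq B\cup K_{i_1}\cup K_{i_2}\cup K_{i_3}$. Fix $x\notin B$. The three probabilities $\Pr(x\in K_{i_\nu})$ have average $p(x)$. By independence and the inequality of arithmetic and geometric means,
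\[
\Pr\big(x\in Z(\scr D)\big)\ge1-(1-p(x))^3=p(x)\big(3-3p(x)+p(x)^2\big)\ge\tfrac{129}{64}\,p(x),
\]
where the last step uses $p(x)<\frac38$. Integrating over $x$,
\begin{equation}\label{eq:lower}
\mathbb E\vol Z(\scr D)\ge\vol B+\tfrac{129}{64}\int_{\R^m\setminus B}p(x)\,dx .
\end{equation}
Note that $\frac{129}{64}>2\ge\lambda_d$. If $\vol B>0$, the right side of \eqref{eq:lower} exceeds $\lambda_d\int_{\R^m}p$ by Lemma~\ref{lem:fixed}(iii). If $\vol B=0$, the same holds because $\int_{\R^m}p>0$. Either way, \eqref{eq:lower} contradicts \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Since $n>3f$, it again suffices to show that $\Gamma\neq\emptyset$. Suppose otherwise, and take the candidates of Lemma~\ref{lem:helly}.

For (a), we choose indices $i_1,\dots,i_j$ in turn, starting from $i_1=0$. Put $B_\nu=Z(\scr C_{i_1}\cup\dots\cup\scr C_{i_\nu})$. For $\nu\le j$ the union has at most $k$ elements, so $B_\nu$ is a convex body by \eqref{eq:cand}. For $\nu<j$, Lemma~\ref{lem:miss} provides an index $i_{\nu+1}$ with $\vol(B_\nu\setminus K_{i_{\nu+1}})>\gamma_d\vol B_\nu$. Since $B_{\nu+1}\supseteq B_\nu\cup K_{i_{\nu+1}}$,
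\[
\vol B_{\nu+1}>\vol K_{i_{\nu+1}}+\gamma_d\vol B_\nu .
\]
Here $B_1=K_{i_1}$ and $j\ge2$, so iteration gives
\[
\vol B_j>(1+\gamma_d+\dots+\gamma_d^{\,j-1})\min_{\nu\le j}\vol K_{i_\nu}\ge\lambda\min_{\nu\le j}\vol K_{i_\nu}.
\]
This violates \eqref{eq:cand} for the candidate attaining the minimum.

For (b), if $m=1$ then $r=1$, and the right side of \eqref{eq:union} equals $2f$. If $f\le3$, it is at most $2f$ for each $1\le r\le f$. In both cases \eqref{eq:cand} shows that $B=Z(\bigcup_i\scr C_i)$ is a convex body with $\vol B\le\lambda_d\vol K_i$ for all $i$. As $B$ contains every $K_i$, this contradicts Lemma~\ref{lem:miss}. \qed

\section{Conclusion}

When the feasible set is a convex body and fewer than a third of the agents can be Byzantine, agreement on an exactly feasible point does not require exact feasibility redundancy. Deleting constraints may enlarge the set by a constant volume factor. For $k\ge4f$, the largest tolerable factor is $\lambda_{\min\{m,f\}}$. We have not determined the threshold when $2f\le k<4f$, $n>3f$, $m\ge2$ and $f\ge4$, where Theorems~\ref{thm:nec} and~\ref{thm:low} leave a gap. The algorithm examines exponentially many subsets of agents, and it remains open which factors can be tolerated in polynomial time.

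\end{document}
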